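# A short proof of singularity-free prescribed-time convergence for the continuous-time generalized adaptive Bellman-Ford algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo, Qin and Dasgupta recently showed that the continuous-time generalized adaptive Bellman-Ford algorithm (GABF), driven by a fixed time feedback and a time-varying gain, reaches its stationary value strictly before a prescribed time from every initial state. This note proves their theorem by one elementary induction. If the state agrees with the stationary value below some level, then a fixed rescaled time later it agrees below a level that is higher by a fixed amount. The proof applies to directed graphs in which every node has a path to a source. It needs only continuous, progressive kernels, so the monotonicity and Lipschitz hypotheses of the original theorem can be dropped. The induction also improves the settling-time bound for constant gain. For Lipschitz kernels, it shows that the linear prescribed-time strategy does not need overestimated initial states.

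## 1 Introduction

The distributed biased min-consensus protocol of Zhang & Li (2017) computes shortest distances by letting each node relax towards the best value offered by its neighbors. The continuous-time generalized adaptive Bellman-Ford algorithm (GABF) replaces the addition of an edge weight by a general kernel function, and so covers path costs that are not additive. Discrete-time algorithms of this family terminate after a number of rounds that depends on the graph and the initial state (Mo et al. 2021, Miller et al. 2025). Convergence by a deadline chosen by the user was studied for additive costs by Mo & Wang (2024).

For general kernels, Mo, Qin & Dasgupta (2026), henceforth MQD, give two prescribed-time strategies. The first is linear in the Bellman residual and is analyzed for overestimated initial states. The second uses fractional powers of the residual. Their main result, Theorem 6, states that the second strategy converges from every initial state strictly before the deadline, and hence before its gain diverges.

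Their proof, the only earlier one known to us, passes through Lemmas 6–9 and Theorem 5 of that paper. It partitions the nodes twice, by the length of their longest optimal paths and by their stationary values. It then follows the smallest state among the unsettled nodes with Clarke's generalized derivative and a comparison principle, and settles each class of nodes in two phases.

This note replaces the induction over nodes by an induction over *levels*. Say that two vectors agree below $\ell$ if they coincide after truncation at $\ell$. The Bellman operator raises the level of agreement with the stationary value by a fixed amount. Agreement confines each coordinate to an interval, and a fixed time feedback brings a state into any closed interval that contains its target. Alternating these two facts proves the theorem.

The ingredients have known origins. The first fact is a real-valued form of the ultrametric contraction used for discrete routing protocols by Gurney (2017) and Daggitt et al. (2018). Induction over nested boxes is the standard method for asynchronous iterations (Bertsekas 1983, Bertsekas & Tsitsiklis 1989). The scalar settling estimate is the usual one in fixed time control (Polyakov 2012). The change of time is the one used by MQD, following Orlov (2022). What is added here is the observation that the continuous-time flow passes through the same boxes as the discrete iteration. The results are as follows.

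- Theorem 1 proves Theorem 6 of MQD for continuous, progressive kernels. The proof uses no optimal paths, ordering of nodes, nonsmooth calculus or comparison theorem. Its only external input is the existence and continuation theorem for ordinary differential equations.
- Two supplements, which Theorem 1 does not need, treat the other strategies of MQD. Theorem 2 improves the settling-time bound for constant gain. Theorem 3 removes the overestimation hypothesis from the linear strategy, for Lipschitz kernels.

Section 2 fixes the setting and Section 3 gives the results. Section 4 works out two examples, and Section 5 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,n\}$, with edge weights $w_{ij}$, out-neighbor sets $\mathcal N(i)$ and source set $S$. For $i\notin S$ and $j\in\mathcal N(i)$, write $f_{ij}(a)=f_i(a,w_{ij})$, where $f_i$ is the kernel of node $i$. Put $a^+=\max\{a,0\}$ and $a\wedge\ell=\min\{a,\ell\}$. Vectors are truncated componentwise.

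**Assumption 1.** The set $S$ is a nonempty proper subset of $V$, and every node has a directed path to $S$.

**Assumption 2.** Each $f_{ij}:\mathbb R\to\mathbb R$ is continuous, and the kernels are *progressive*: for some $\zeta>0$,

$$f_{ij}(a)\ge a+\zeta,\qquad \forall a\in\mathbb R. \tag{1}$$

Given an initial state $x(0)$, define the Bellman operator $F:\mathbb R^n\to\mathbb R^n$ by

$$F_i(u)=\begin{cases}x_i(0), & i\in S,\\ \min_{j\in\mathcal N(i)}f_{ij}(u_j), & i\notin S.\end{cases} \tag{2}$$

The stationary value $x^*$ is the solution of $F(x^*)=x^*$. Remark 2 below verifies that it exists and is unique under these assumptions. Set

$$m=\min_{i\notin S}\min\{x_i(0),x_i^*\},\qquad M=\max_{i\notin S}x_i^*,\qquad K=\Big\lfloor\frac{M-m}{\zeta}\Big\rfloor+1, \tag{3}$$

so that $m+K\zeta>M$.

The singularity-free strategy is

$$\dot x_i(t)=\begin{cases}0, & i\in S,\\ \bar\eta(t)\,\phi\big(F_i(x(t))-x_i(t)\big), & i\notin S.\end{cases} \tag{4}$$

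Its feedback and gain are

$$\phi(r)=\operatorname{sgn}(r)\big(\beta_1|r|^p+\beta_2|r|^q\big), \tag{5}$$

$$\bar\eta(t)=\begin{cases}\gamma+\dfrac{2(1+h)}{T_p-t}, & 0\le t<T_p,\\[1ex] 0, & t\ge T_p,\end{cases} \tag{6}$$

where $\beta_1,\beta_2,\gamma,h,T_p>0$ and $0<p<1<q$. When $p$ and $q$ are ratios of odd integers, this is system (25) of MQD. That system switches to a constant gain where $F_i(x)=x_i$, which does not alter the vector field because $\phi(0)=0$.

A solution of (4) is a continuous function that satisfies the equation for $t\ne T_p$. Since (5) is not Lipschitz, uniqueness is not presumed, and the statements cover every maximal solution.

The proof uses only that $\phi$ is continuous, odd and strictly increasing, and that

$$\theta:=\int_0^\infty\frac{dr}{\phi(r)}$$

is finite. For (5), splitting the integral at $r=1$ gives

$$\theta\le\frac1{\beta_1(1-p)}+\frac1{\beta_2(q-1)}. \tag{7}$$

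**Remark 1.** In MQD the kernels map a set $\mathbb R_1\subseteq\mathbb R$ into itself, and are progressive, $L$-Lipschitz and strictly increasing there. This setting is covered, because

$$a\mapsto\max\Big\{a+\zeta,\ \inf_{b\in\mathbb R_1}\big(f_{ij}(b)+L|a-b|\big)\Big\}$$

is a Lipschitz, progressive extension of $f_{ij}$ to $\mathbb R$. (The infimum is McShane's extension formula.) Every solution of the original system solves the extended one. Conversely, if $\mathbb R_1$ is an interval, then it contains $[m,\infty)$ by progressiveness, and Lemma 3 below keeps the extended solutions inside it.

The analysis rests on one definition.

**Definition 1.** Two numbers *agree below* $\ell$, written $a\equiv_\ell b$, if $a\wedge\ell=b\wedge\ell$. Equivalently, either $a=b$ or both are at least $\ell$. Two vectors agree below $\ell$ if all their components do.

The numbers that agree with a given $b$ form a closed interval:

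$$\{a: a\equiv_\ell b\}=\begin{cases}\{b\}, & b<\ell,\\ [\ell,\infty), & b\ge\ell.\end{cases} \tag{8}$$

## 3 Prescribed-time stabilization

Theorem 1 is proved in the text. The proofs of the three lemmas and of the two supplementary theorems are in the Appendix.

### 3.1 The unit-gain flow

The function

$$\tau(t)=\int_0^t\bar\eta(r)\,dr=\gamma t+2(1+h)\ln\frac{T_p}{T_p-t} \tag{9}$$

is an increasing diffeomorphism of $[0,T_p)$ onto $[0,\infty)$. The substitution $x(t)=y(\tau(t))$ makes (4) on $[0,T_p)$ equivalent to

$$y_i'(s)=\begin{cases}0, & i\in S,\\ \phi\big(F_i(y(s))-y_i(s)\big), & i\notin S,\end{cases}\qquad y(0)=x(0). \tag{10}$$

In this subsection Assumptions 1 and 2 hold, and $\phi$ is any continuous, odd, strictly increasing function, with $\theta$ possibly infinite. The first lemma concerns the operator alone.

**Lemma 1.** *If $u\equiv_\ell v$, then $F(u)\equiv_{\ell+\zeta}F(v)$.*

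The second concerns a single state $z$ that follows a moving target $g$.

**Lemma 2.** *Let $g$ be continuous and let $z'=\phi(g-z)$ on $[s_0,s_1]$.*

*(a) If $g\le c$ on $[s_0,s_1]$, then $z(s_1)\le\max\{z(s_0),c\}$.*

*(b) If $g$ takes its values in a closed interval $I$, possibly a point or a half-line, and $s_1-s_0\ge\theta$, then $z(s_1)\in I$.*

The third starts the induction.

**Lemma 3.** *System (10) has a solution. Every maximal solution is defined on $[0,\infty)$ and satisfies $y(s)\equiv_m x^*$ for all $s\ge0$.*

### 3.2 The fully distributed singularity-free prescribed-time control strategy

We can now prove the main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every initial state, system (4)–(6) has a solution. Every maximal solution is defined on $[0,\infty)$ and satisfies*

$$x(t)=x^*,\qquad\forall t\ge T_p^*:=\tau^{-1}(K\theta),$$

*where $T_p^*<T_p$.*

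*Proof.* Let $y$ be a maximal solution of (10). We show that for $k=0,1,2,\dots$,

$$y(s)\equiv_{m+k\zeta}x^*,\qquad\forall s\ge k\theta. \tag{11}$$

The case $k=0$ is Lemma 3. Assume (11) for some $k$, put $\ell=m+(k+1)\zeta$, and fix $i\notin S$. By Lemma 1 and $F(x^*)=x^*$, the target $F_i(y(s))$ lies in $\{a:a\equiv_\ell x_i^*\}$ for all $s\ge k\theta$. This set is a closed interval by (8). By Lemma 2(b), it therefore contains $y_i(s)$ for all $s\ge(k+1)\theta$. The sources always equal their stationary values, so (11) holds for $k+1$.

Since $m+K\zeta>M$, (8) and (11) give $y(s)=x^*$ for $s\ge K\theta$. Hence $x(t)=x^*$ on $[T_p^*,T_p)$, and $T_p^*<T_p$ because $K\theta$ is finite. The right-hand side of (4) vanishes for $t\ge T_p$, so the unique continuation is the constant $x^*$. ∎

In particular, every solution is continuously differentiable and its control input is bounded. The gain is at most $\bar\eta(T_p^*)<\infty$ whenever some residual is nonzero.

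**Remark 2.** Lemma 1 also gives existence and uniqueness of $x^*$. Let $u^0=x(0)$ and $u^{k+1}=F(u^k)$, and let $\ell$ be the least entry of $u^0$ and $u^1$. Then $u^k\equiv_{\ell+k\zeta}u^{k+1}$ for all $k$, so all entries stay at least $\ell$. The inequality $u_i^{k+1}\le f_{ij}(u_j^k)$ carries boundedness from the sources to every node. Hence $u^k=u^{k+1}$ for large $k$. Any two fixed points agree below some level, hence below every level by Lemma 1, and so are equal.

### 3.3 The fixed time control strategy

If $\bar\eta$ is replaced by a constant $\eta>0$, then $x(t)=y(\eta t)$, and (11) already gives convergence by time $K\theta/\eta$. A second bound comes from raising the level in small steps wherever no stationary value is near. Let $R\le|V\setminus S|$ be the number of distinct values $x_i^*$ with $i\notin S$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and consider (4)–(5) with a constant gain $\eta>0$. Every maximal solution satisfies*

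$$x(t)=x^*,\qquad\forall t\ge\frac{2R\theta}{\eta}+\frac{(M-\zeta-m)^+}{\eta\,\phi(\zeta)}. \tag{12}$$

The bound in Theorem 5 of MQD has the same form, with a scalar settling constant $T_*$ in the role of $\theta/\eta$ (see Section 4.2). It has $|V\setminus S|$ in place of $R$, and an extra factor $|V\setminus S|$ in the second term.

### 3.4 The linear prescribed-time control strategy

The first strategy of MQD is (4) with $\phi(r)=r$. Here $\theta$ is infinite, but the induction still holds up to an exponentially small error. This gives Theorems 3 and 4 of MQD without their hypothesis that $x_i(0)>x_i^*$ for all $i\notin S$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the $f_{ij}$ are Lipschitz. For every initial state, system (4) with $\phi(r)=r$ and gain (6) has a unique solution on $[0,\infty)$. This solution is continuously differentiable, and $x(t)=x^*$ for all $t\ge T_p$.*

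## 4 Examples

### 4.1 Dependence on the initial state

Take $S=\{1\}$, $\mathcal N(2)=\{1,3\}$, $\mathcal N(3)=\{1,2\}$ and $f_{ij}(a)=a+1$. Let $x(0)=(0,-A,-A)$ with $A>0$, so that $x^*=(0,1,1)$. This is the familiar rising value example (Mo et al. 2021). The functions

$$y_2(s)=y_3(s)=-A+\phi(1)s$$

solve (10) for $0\le s\le A/\phi(1)$.

With unit gain, this solution therefore needs longer than $A/\phi(1)$ to settle, while (12) gives the upper bound $A/\phi(1)+2\theta$. So the coefficient of the second term in (12) cannot be lowered.

With the gain (6), the settling time exceeds $\tau^{-1}(A/\phi(1))$, which tends to $T_p$ as $A\to\infty$. Thus $T_p^*$ must depend on the initial state, as it does both here and in MQD.

### 4.2 The scalar settling constant

In the present notation, equation (22) of MQD reads

$$T_*=\frac{1}{\eta\beta_1(q-1)}+\frac{p}{\eta\beta_2(1-p)}.$$

This appears to be a misprint for $1/\eta$ times the right-hand side of (7), and our comparison in Section 3.3 uses the corrected value.

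To see that a correction is needed, attach one node to a source and start it one unit above its stationary value. Take $\eta=\beta_1=\beta_2=1$, $p=1/11$ and $q=11$. The speed of the node never exceeds $2$, so it needs time at least $0.5$, whereas the printed bound is $2T_*=0.4$. Theorem 6 of MQD is unaffected, since it uses only that the constant is finite.

## 5 Conclusions

Suppose the kernels are continuous and progressive and every node has a path to a source. Then each rescaled time interval of length $\theta$ raises the level of agreement with the stationary value by at least $\zeta$, just as one Bellman-Ford round does. Finitely many such intervals suffice, and the prescribed-time gain fits infinitely many before $T_p$. This accounts for singularity-free convergence without monotonicity or a Lipschitz condition. The results concern the exact continuous-time dynamics; disturbances and discretization are not treated.

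## References

Bertsekas, D. P. (1983). Distributed asynchronous computation of fixed points. *Mathematical Programming* 27, 107–120.

Bertsekas, D. P. & Tsitsiklis, J. N. (1989). *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall.

Daggitt, M. L., Gurney, A. J. T. & Griffin, T. G. (2018). Asynchronous convergence of policy-rich distributed Bellman-Ford routing protocols. *Proc. ACM SIGCOMM*.

Gurney, A. J. T. (2017). Asynchronous iterations in ultrametric spaces. arXiv:1701.07434.

Hartman, P. (1964). *Ordinary Differential Equations*. Wiley.

Miller, J., Bianchi, M. & Dörfler, F. (2025). Convergence and robustness bounds for distributed asynchronous shortest-path. arXiv:2507.07263.

Mo, Y., Dasgupta, S. & Beal, J. (2021). Stability and resilience of distributed information spreading in aggregate computing. arXiv:2102.10319.

Mo, Y., Qin, J. & Dasgupta, S. (2026). Fully distributed singularity-free prescribed-time stabilization of the continuous-time generalized adaptive Bellman-Ford algorithm. arXiv:2607.26424.

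Mo, Y. & Wang, H. (2024). The distributed biased min-consensus protocol revisited: pre-specified finite time control strategies and small-gain based analysis. arXiv:2405.08599.

Orlov, Y. (2022). Time space deformation approach to prescribed-time stabilization: synergy of time-varying and non-Lipschitz feedback designs. *Automatica* 144, 110485.

Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Transactions on Automatic Control* 57(8), 2106–2110.

Zhang, Y. & Li, S. (2017). Distributed biased min-consensus with applications to shortest path planning. *IEEE Transactions on Automatic Control* 62(10), 5429–5436.

## Appendix

**Proof of Lemma 1:** The source components of $F$ are constant, so let $i\notin S$ and $j\in\mathcal N(i)$. Either $u_j=v_j$, or both are at least $\ell$. In the second case $f_{ij}(u_j)$ and $f_{ij}(v_j)$ are both at least $\ell+\zeta$ by (1). In either case,

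$$f_{ij}(u_j)\wedge(\ell+\zeta)=f_{ij}(v_j)\wedge(\ell+\zeta).$$

Take the minimum over $j$. ∎

**Proof of Lemma 2:** Suppose $g\le c$ and $z(s_1)>c$. Wherever $z>c$ we have $z'\le-\phi(z-c)<0$, so $z$ cannot rise above $c$ from a value at most $c$. Hence $z>c$ on all of $[s_0,s_1]$, and $z$ decreases there. This proves (a).

Dividing by $\phi(z-c)$ and integrating gives

$$s_1-s_0\le\int_{z(s_1)-c}^{z(s_0)-c}\frac{dr}{\phi(r)}<\theta.$$

So if $s_1-s_0\ge\theta$, every upper bound for $g$ is an upper bound for $z(s_1)$. Since $\phi$ is odd, the same argument applies to $-z$ and $-g$ and handles lower bounds. This proves (b). ∎

**Proof of Lemma 3:** A continuous vector field on $\mathbb R^n$ has a maximal forward solution through every point, and a bounded maximal solution is defined on $[0,\infty)$ (Hartman 1964, Chapter II). It therefore suffices to show that the non-source components of a maximal solution $y$ are at least $m$ and are bounded above.

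Fix an interval $[0,b]$ on which $y$ exists, and let $\ell=y_i(s)$ be the least value taken on it by a non-source component. Suppose $\ell<m$. Then $s>0$, so $y_i'(s)\le0$ by minimality. But $y(s)\equiv_\ell x^*$, so Lemma 1 gives

$$F_i(y(s))\ge x_i^*\wedge(\ell+\zeta)>\ell=y_i(s),$$

and thus $y_i'(s)>0$. This contradiction proves the lower bound.

If $i\notin S$ has an out-neighbor $j$ with $y_j$ bounded, then $F_i(y)\le f_{ij}(y_j)$ is bounded above, and so is $y_i$ by Lemma 2(a). The sources are constant, so boundedness spreads to every node by Assumption 1. ∎

This completes everything needed for Theorem 1.

**Proof of Theorem 2:** By rescaling time, it suffices to treat a maximal solution $y$ of (10). Let $\sigma(\ell)$ be the least $s_0\ge0$ such that $y(s)\equiv_\ell x^*$ for all $s\ge s_0$. It exists by (11) and continuity, and it is nondecreasing in $\ell$. Lemma 3 and the induction step in Theorem 1 give

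$$\sigma(m)=0,\qquad\sigma(\ell+\zeta)\le\sigma(\ell)+\theta. \tag{13}$$

Suppose $[\ell,\ell+\zeta)$ contains no $x_i^*$ with $i\notin S$, and let $0<\varepsilon<\zeta$. From time $\sigma(\ell)$ on, each node with $x_i^*<\ell$ equals its stationary value. Every other non-source node has $x_i^*\ge\ell+\zeta$ and $y_i\ge\ell$, and also $F_i(y)\ge\ell+\zeta$ by Lemma 1. Such a node satisfies $y_i'\ge\phi(\zeta-\varepsilon)$ whenever $y_i\le\ell+\varepsilon$. Therefore

$$\sigma(\ell+\varepsilon)\le\sigma(\ell)+\frac{\varepsilon}{\phi(\zeta-\varepsilon)}. \tag{14}$$

Now take any $\ell\le M$, and let $c$ be the least non-source stationary value with $c\ge\ell$. Then

$$\sigma(c-\zeta)\le\sigma(\ell)+\frac{(c-\zeta-\ell)^+}{\phi(\zeta)}.$$

If $c-\zeta\le\ell$, this follows from the monotonicity of $\sigma$. Otherwise, divide $[\ell,c-\zeta]$ into equal steps, sum (14), and let the step length tend to zero. Two applications of (13) then give

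$$\sigma(c+\zeta)\le\sigma(\ell)+\frac{(c-\zeta-\ell)^+}{\phi(\zeta)}+2\theta.$$

Start with $\ell=m$, and repeat with $c+\zeta$ in place of $\ell$. Each round passes a stationary value, so the level exceeds $M$ after at most $R$ rounds. The nonempty intervals $[\ell,c-\zeta]$ are disjoint subsets of $[m,M-\zeta]$. Summing over the rounds gives (12). ∎

**Proof of Theorem 3:** System (10) is now globally Lipschitz, so it has a unique solution $y$. We show that for $\ell=m+k\zeta$ with $k=0,1,2,\dots$,

$$y(s)\wedge\ell-x^*\wedge\ell=O(e^{-s/2})\qquad\text{as }s\to\infty. \tag{15}$$

Lemma 3 gives the case $k=0$. Assume (15) for $\ell$, and put $\ell'=\ell+\zeta$. Since $u\equiv_\ell u\wedge\ell$, Lemma 1 gives $F(u)\wedge\ell'=F(u\wedge\ell)\wedge\ell'$ for every $u$. Apply this to $u=y(s)$ and to $u=x^*$. As $F$ is Lipschitz,

$$F(y(s))\wedge\ell'-x^*\wedge\ell'=O(e^{-s/2}).$$

Hence there are $C$ and $s_0$ such that, for $i\notin S$ and $s\ge s_0$,

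$$F_i(y(s))\ge (x_i^*\wedge\ell')-Ce^{-s/2},\qquad\text{and}\qquad F_i(y(s))\le x_i^*+Ce^{-s/2}\ \text{ if }x_i^*<\ell'.$$

The formula

$$y_i(s)=e^{s_0-s}y_i(s_0)+\int_{s_0}^se^{r-s}F_i(y(r))\,dr$$

transfers both inequalities to $y_i(s)$, with a larger $C$. If $x_i^*\ge\ell'$, the upper bound $y_i\wedge\ell'\le x_i^*\wedge\ell'$ is automatic. This proves (15) for $\ell'$.

For $k=K$ the level exceeds $M$, so (15) gives $y(s)-x^*=O(e^{-s/2})$. Consequently $y'(s)=F(y(s))-y(s)=O(e^{-s/2})$ as well. By (9), $e^{-\tau(t)/2}\le(1-t/T_p)^{1+h}$. Therefore, as $t\to T_p^-$,

$$x(t)\to x^*,\qquad\dot x(t)=\bar\eta(t)\,y'(\tau(t))=O\big((T_p-t)^h\big)\to0.$$

The unique continuation is $x(t)=x^*$ for $t\ge T_p$, and the resulting solution is continuously differentiable. ∎
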